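# Forecasting Emergence from Small Models in Linear Multitask Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The average loss of a large model can be extrapolated from smaller models, but an individual task may emerge abruptly or get worse with scale. We ask how far ahead this behavior can be forecast in the linear multitask model of Ildiz, Zhao and Oymak. A forecaster knows the scaling law of the average loss but not the task covariances. In $D$ sequential generations, it may train models of size at most $r$, to accuracy $\delta$, on any mixture of the pretraining data, the target task, and synthetic tasks of its own design. Suppose the pretraining covariance has eigenvalues proportional to $i^{-a}$ with $a>1$, the ambient dimension is large compared with the number of trained models, and $\log r\lesssim\log(1/\delta)\le r/D$. We prove that the largest size up to which the population risk of every single task can be forecast to constant accuracy is

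$$\Theta\Big(r\,\big(D\log(1/\delta)\big)^{2/a}\Big).$$

For $D=1$, this horizon is attained by upweighting the target and reading only losses. Beyond the horizon, the weights and losses of the small models cannot separate a task that is about to be solved exactly from one that stays unlearned. With least-squares few-shot heads, they also cannot separate U-shaped scaling from continued inverse scaling.

## 1 INTRODUCTION

Scaling laws predict the pretraining loss of a language model before it is trained (Kaplan et al., 2020). They say much less about particular abilities. Some tasks stay at chance and then improve suddenly (Wei et al., 2022). Others deteriorate with scale (McKenzie et al., 2023), and some of these later recover (Wei et al., 2023). One would like to know which of these will happen before building the large model.

Ildiz et al. (2024) reproduce all three behaviors in a linear model where tasks compete for the dimensions of a shared representation. Given the task covariances, their formulas yield the risk of each task at each size. Knowing the covariances, however, amounts to knowing the large model already. A practitioner has only small *proxy* models and the freedom to choose their training data. Snell et al. (2024) use this freedom empirically: they finetune small models on a target task and predict its emergence up to about four times the compute in advance. This leads to our question:

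> **Q:** Do small models contain enough information to forecast the risk of an individual task in a much larger model? How far ahead can the best possible experiment see?

We study this question in the same linear model, where the size of a model is the dimension of its representation. The forecaster trains proxies of size at most $r$ to accuracy $\delta$, and must predict the target's risk at a size $R\gg r$. It works in $D$ generations and may turn the features learned in one generation into synthetic tasks for the next. Our contributions are:

(i) **The forecasting horizon.** For a known spectrum $\lambda_i\propto i^{-a}$, in high ambient dimension and for $\log r\lesssim\log(1/\delta)\le r/D$, single tasks can be forecast up to size $r(D\log(1/\delta))^{2/a}$ and no further, up to constants (Theorem 3.2). In this range the horizon grows polynomially with the number of generations and polylogarithmically with the precision.

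(ii) **Forecasters for any known spectrum.** For a single task, the losses of reweighted proxies suffice once $\log(1/\delta)\gtrsim\sqrt{\lambda_r/\lambda_R}+\log(2r/\lambda_R)$ (Theorem 3.3). With several generations, the square-root term is divided by $D$, and the target may be any task family of rank at most $r$ (Theorem 3.4). Neither result assumes commuting covariances or a parametric form for the risk curve.

(iii) **Indistinguishable tasks.** Under the conditions of (i), we construct two problems with the same scaling law at every size and nearly the same distribution of proxies. At a prescribed size beyond the horizon, the target's risk falls from nearly one to zero in the first problem and stays near one in the second (Theorem 3.5). With least-squares few-shot heads, the pair gives a U-shaped curve and a curve that continues to scale inversely (Corollary 4.2).

### 1.1 Related Works

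**Task competition:** Sun et al. (2021) derive the optimal linear representation for few-shot learning. Ildiz et al. (2024) compute the risks of individual task families under the optimal shared representation, and show that many risk curves can be designed. Huang et al. (2026) study a closely related population model with orthogonal tasks and test its predictions on language models. These task-level formulas take the covariances as given. Designing an arbitrary curve rules out extrapolation along one fixed mixture, but it does not constrain a forecaster who changes the mixture. In fact, a single task orthogonal to all the others is an eigenvector of the pretraining covariance, and one specialist proxy reveals its eigenvalue. The barrier proved here comes from overlapping tasks.

**Forecasting downstream performance:** Existing methods use finetuning (Snell et al., 2024), correlations across model families (Ruan et al., 2024), proxy metrics (Patel et al., 2026), or proxies trained on many mixtures (Liu et al., 2025). Schaeffer et al. (2024) and Lourie et al. (2025) document the difficulties. The preprint arXiv:2612.50236 uses complex analysis to study the limits of extrapolating a learning curve. We know of no earlier matching bounds for forecasting across model sizes when the training mixture is under the forecaster's control.

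**Polynomial methods and oracle bounds:** Our tools are classical. Smoothed spectral steps come from the kernel polynomial method (Weiße et al., 2006). Frostig et al. (2016) and Allen-Zhu & Li (2017) project onto principal components using ridge regressions and stable polynomial recurrences. Their oracle is a resolvent at the scale of the threshold $\lambda_R$, whereas a proxy only responds at scales above $\lambda_r$. Our lower bound uses moment matching near an endpoint, as in Wu & Yang (2019), together with Krylov spaces and random rotations (Nemirovsky, 1992; Woodworth & Srebro, 2016). What we add is an account of how much one generation of trained proxies is worth in these terms: order $\log(1/\delta)$ polynomial degrees on the spectrum below $\lambda_r$.

## 2 PROBLEM SETUP

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Projectors are orthogonal. Constants $c,C>0$ may change between lines, and subscripts show what they depend on. We fix an accuracy $\eta\in(0,1/4]$.

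Inputs $x\in\mathbb R^d$ are whitened. A task is a vector $\beta$ with labels $y=x^\top\beta+\varepsilon$, and a task family is described by its covariance $M=\mathbb E[\beta\beta^\top]$. A representation of size $s$ is a full-rank matrix $W\in\mathbb R^{d\times s}$, and each task fits its own linear head to $W^\top x$. If $P$ projects onto the range of $W$, the excess population risk of the family is

$$\mathcal R_M(P)=\operatorname{tr}M(I-P).$$

The pretraining mixture has covariance $\Sigma$ with $\operatorname{tr}\Sigma\le1$, eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and orthonormal eigenvectors $e_i$. An optimal representation of size $R$ spans $e_1,\dots,e_R$ and has average risk $\sum_{i>R}\lambda_i$. Knowing the scaling law is therefore the same as knowing the eigenvalues.

The *target* is a family with covariance $B$ and $\operatorname{tr}B=1$. It is a *single task* if $B=\beta\beta^\top$. Its risk curve is

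$$\rho(R)=\sum_{i>R}e_i^\top Be_i,$$

as in Lemma 3.3 of Ildiz et al. (2024). The forecaster knows the eigenvalues $\lambda_i$, but neither the eigenvectors nor $B$. We assume $r,R\le d$.

**Definition 2.1 (Proxies)** *A query consists of a size $s\le r$, weights $u,t\ge0$, and a synthetic covariance $S\succeq0$ with $u+t+\operatorname{tr}S\le1$. Its training covariance is $M=u\Sigma+tB+S$. An admissible reply consists of*

- *a rank-$s$ projector $P$ that minimizes $\mathcal R_M$ to within $\delta$, and*
- *the risks $\mathcal R_\Sigma(P)$ and $\mathcal R_B(P)$, each to within $\delta$.*

*A $D$-generation forecaster submits $D$ batches of queries. Each batch may depend on earlier replies and on random coins.*

A risk curve can jump, so a forecast needs some tolerance in size as well as in risk.

**Definition 2.2 (Forecasts)** *Let $R^+=\#\{i:\lambda_i>(1-\eta)\lambda_R\}$. A number $\hat\rho$ is an $\eta$-forecast at size $R$ if*

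$$\rho(R^+)-\eta\le\hat\rho\le\rho(R)+\eta.$$

The *power-law spectrum* is $\lambda_i=i^{-a}/\sum_{j\ge1}j^{-a}$ with $a>1$. For this spectrum, $R\le R^+\le R/(1-\eta)$.

**Definition 2.3 (Horizon)** *For the power-law spectrum, $H(r,\delta,D)$ is the largest $R$ with the following property. There is a finite $n$ such that, in every dimension $d\ge\max(r,R)$, some $D$-generation forecaster with at most $n$ queries outputs $\eta$-forecasts at all sizes up to $R$. It must succeed with probability at least $2/3$ for every eigenbasis, every single task and every admissible way of replying.*

The number of proxies is unrestricted, except that it cannot grow with $d$. This excludes reading $\Sigma$ entry by entry.

## 3 POPULATION RISK ANALYSIS

With exact proxies, even the smallest model sees arbitrarily far.

**Observation 3.1** *Suppose $\delta=0$, the eigenvalues are distinct, and the target is a single task. Then the losses of size-one proxies on mixtures of $\Sigma$ and $B$ determine $\rho(R)$ for all $R$.*

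Indeed, these losses give the top eigenvalue $z(t)$ of $\Sigma+t\beta\beta^\top$. For $t>\lambda_1$ it satisfies the secular equation (Golub, 1973)

$$\sum_i\frac{\langle\beta,e_i\rangle^2}{z(t)-\lambda_i}=\frac1t .$$

A rational function is determined by its values on an interval, and hence so are its residues $\langle\beta,e_i\rangle^2$. Our main theorem determines how much of this information survives at finite precision.

**Theorem 3.2** *There are constants $c,C>0$, depending only on $a$ and $\eta$, such that the following holds. If $r\ge2$ and $C\log r\le\log(1/\delta)\le r/D$, then*

$$c\,r\big(D\log(1/\delta)\big)^{2/a}\ \le\ H(r,\delta,D)\ \le\ C\,r\big(D\log(1/\delta)\big)^{2/a}.$$

*For $D\ge2$, the same bounds hold when the target ranges over all families of rank at most $r$.*

The proof combines the next three subsections and is given in Appendix C.

### 3.1 Forecasting by Reweighting

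The first forecaster varies the weight of the target in the training mixture and records the losses.

**Theorem 3.3** *Let the spectrum be arbitrary. Suppose $\operatorname{rank}B\le q\le r$ and $\|B\|\le\kappa/q$, where $q$ and $\kappa\in[1,q]$ are known. If*

$$\log\frac1\delta\ \ge\ C_\eta\left(\sqrt{\frac{\lambda_{r-q+1}}{\lambda_R}}\,\log(2\kappa)+\log\frac{2r}{\lambda_R}\right),\tag{1}$$

*then a deterministic one-generation forecaster outputs an $\eta$-forecast at size $R$. It makes $O(r\log(1/\delta))$ queries, all with $S=0$, and uses only the optimal mixture risks to within $2\delta$.*

A single task has $q=\kappa=1$. The proof is in Appendix A, and its idea is as follows. If $f$ approximates a step at $\lambda_R$ and $F'=f$, then $\rho(R)$ is close to the derivative of $\operatorname{tr}F(\Sigma+tB)$ at $t=0$. Proxies show only the top $r$ terms of this trace. By interlacing, the other terms change it by $O(q\lambda_R)$, however large $t$ is. We choose $F$ so that the trace is nearly a polynomial in $t$ on a long interval. A bounded error then has little effect on the derivative at zero.

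### 3.2 Forecasting with Several Generations

In Theorem 3.3, the required precision is exponential in $\sqrt{\lambda_r/\lambda_R}$. Sequential experiments can replace this precision.

**Theorem 3.4** *Let the spectrum be arbitrary, $\operatorname{rank}B\le r$ and $D\ge2$. If*

$$\log\frac1\delta\ge C_\eta\log\frac{2r}{\lambda_R}\qquad\text{and}\qquad D\log\frac1\delta\ge C_\eta\sqrt{\frac{\lambda_r}{\lambda_R}},\tag{2}$$

*then a deterministic $D$-generation forecaster outputs an $\eta$-forecast at size $R$ with $O(r^2D\log(1/\delta))$ queries.*

The proof is in Appendix B. The first generation learns the target and the dominant pretraining features. In later generations, synthetic tasks hold the dominant features in place, and one further synthetic task $v$ competes with the pretraining data for the last dimension. The winning feature is a resolvent of the remaining covariance applied to $v$. Varying the weight of $v$ advances a Chebyshev recurrence by order $\log(1/\delta)$ steps per generation.

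### 3.3 Indistinguishable Tasks

**Theorem 3.5** *Take the power-law spectrum. Suppose $r\ge2a$, $\delta\le1/4$, $D\log(1/\delta)\le r$, and*

$$R\ge C_{a,\eta}\,r\big(D\log(1/\delta)\big)^{2/a}.$$

*For every $R'>R$ and $d\ge\max(R',2R)$, there are two single tasks, called early and late, with the following properties.*

*(a) The early task has $\rho(s)\ge1-\eta$ for $s<R$ and $\rho(R)=0$. The late task has $\rho(s)\ge1-\eta$ for all $s<R'$.*

*(b) Rotate each problem by a uniformly random orthogonal matrix. There are admissible replies under which the two transcripts of any $D$-generation forecaster with at most $n$ queries have total variation distance at most*

$$\frac{400\,n\,r^2}{\lambda_r^2\,\delta^2\,d}.$$

*This holds even if the forecaster is also given $\beta$ and $e_1,\dots,e_r$.*

*(c) For forecasters that use only $S=0$, the distance can be made zero, whatever the number of queries and generations. The optimal risks of the two problems differ by at most $\delta/3$ on every such query.*

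The proof is in Appendix C. Both tasks satisfy $\Sigma\succeq\lambda_{R'}\beta\beta^\top$, so each can be regarded as a rare component of the pretraining mixture. Since $\beta$ is given to the forecaster, it can also simulate any finetuning on target data alone. Part (c), applied with $D=1$, shows that additional generations improve the order of the horizon only through synthetic tasks.

The barrier persists when training is exact and the errors are purely statistical.

**Corollary 3.6** *Take the power-law spectrum, single-task targets and $d\ge2R$. Suppose each run is a query with $S=0$, possibly chosen adaptively, and returns only the optimal mixture risk plus independent standard Gaussian noise. If $r\ge2$ and $C_{a,\eta}\log r\le(R/r)^{a/2}\le r$, then the number of runs necessary and sufficient for an $\eta$-forecast at size $R$, with probability $2/3$, is*

$$\exp\Big(\Theta_{a,\eta}\big((R/r)^{a/2}\big)\Big).$$

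## 4 FEW-SHOT LEARNING

Population risk curves never increase. Inverse scaling appears when each head is fitted from $N$ samples. In this section the inputs are Gaussian and the target has independent noise of variance $\sigma^2$. Its few-shot risk under the optimal representation of size $R$ has the form

$$\mathcal R_{FS}(R)=\Gamma_R\Big(\sigma^2+\sum_i\zeta_i^2\,e_i^\top Be_i\Big),\qquad \zeta_i=1\ \text{ for }i>R,\tag{3}$$

in the following two regimes.

- For $R\le N-2$ and least-squares heads, (3) is exact, with $\zeta_1=\dots=\zeta_R=0$ and $\Gamma_R=(N-1)/(N-1-R)$ (Breiman & Freedman, 1983).
- For $R>N$ and minimum-norm heads, (3) is the asymptotic formula of Ildiz et al. (2024, Theorems 4.5 and 4.10), which we take as the definition of the risk. Here $\Gamma_R^{-1}=1-\frac1N\sum_i(1-\zeta_i)^2$. The numbers $\zeta_i\in[0,1]$ minimize the same expression for the pretraining mixture, subject to $\sum_i(1-\zeta_i)=N$.

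In both cases $\Gamma_R$ and $\zeta$ can be computed from the eigenvalues, $N$ and the pretraining noise level, and $\zeta$ can be taken non-decreasing. Set $\zeta_0=0$ and $\omega_s=\zeta_{s+1}^2-\zeta_s^2$. The weights $\omega_0,\dots,\omega_R$ are non-negative and sum to one.

**Corollary 4.1** *Let $\hat\rho(s)$ be $\eta$-forecasts for $1\le s\le R$, and let $\hat\rho(0)=1$. In either regime,*

$$\Big|\Gamma_R\Big(\sigma^2+\sum_{s=0}^R\omega_s\hat\rho(s)\Big)-\mathcal R_{FS}(R)\Big|\le\Gamma_R\Big(\eta+\sum_{s=1}^R\omega_s\big[\rho(s)-\rho(s^+)\big]\Big).$$

The last sum is the tolerance in size from Definition 2.2. Within the horizon, the proxies of Section 3 therefore also forecast the non-monotone few-shot curve. Beyond the horizon, they cannot tell whether inverse scaling will reverse.

**Corollary 4.2** *Assume the hypotheses of Theorem 3.5 with $\delta/a$ in place of $\delta$ and with $R'=2R+1$. Use noiseless labels, least-squares heads and $N=1+\lceil2aR/(a-1)\rceil$. Then:*

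- *The average few-shot risk is non-increasing up to size $2R$.*
- *For $s<R$, both tasks have few-shot risk in $[(1-\eta)\Gamma_s,\Gamma_s]$.*
- *For $R\le s\le2R$, the early task has risk zero, while the late task remains in $[(1-\eta)\Gamma_s,\Gamma_s]$.*

*The bound of Theorem 3.5(b), with $\delta/a$, also holds for proxies trained and scored to accuracy $\delta$ in few-shot risk.*

Here $\Gamma_0=1$, while $\Gamma_{R-1}\to2a/(a+1)$ and $\Gamma_{2R}\to a$ as $R\to\infty$. For $\eta<(a-1)/(2a)$ and large $R$, both tasks first get worse by a constant factor. One is then solved exactly, and the other gets worse again. The proofs are in Appendix D.

## 5 DISCUSSION

In the linear model, a task that small models do not learn still affects how their losses respond to reweighting. With exact losses, this response determines the whole risk curve of a single task. At accuracy $\delta$, under the conditions of Theorem 3.2, it determines the curve only up to a size of order $r\log^{2/a}(1/\delta)$. Feeding learned features back as synthetic tasks extends this range by a factor $D^{2/a}$, and no experiment allowed by Definition 2.1 does better.

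These are worst-case results for nearly optimal linear representations, and they make no claim about transformers. They treat the pretraining data as one source with a known scaling law. Three cases remain open: the range $D\log(1/\delta)>r$, the need for the factor $\log(2\kappa)$ in Theorem 3.3, and the value of splitting the pretraining data into many finer sources.

# Supplementary Materials

## A Proof of Statements in Subsection 3.1

We use four standard facts.

**(F1)** A polynomial of degree $n$ bounded by one on an interval of length $t_0$ has derivative at most $2n^2/t_0$ there (Markov). A trigonometric polynomial of degree $n$ bounded by one has derivative at most $n$ (Bernstein).

**(F2)** For symmetric matrices, $\|\varphi(A)-\varphi(A')\|_F\le\operatorname{Lip}(\varphi)\|A-A'\|_F$. If $F$ is continuously differentiable, then $\frac d{dt}\operatorname{tr}F(A+tB)=\operatorname{tr}BF'(A+tB)$.

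**(F3)** Let $P^*$ be a top-$s$ spectral projector of a symmetric matrix $M$, and let $g=\lambda_s(M)-\lambda_{s+1}(M)$. Every rank-$s$ projector $P$ satisfies $\operatorname{tr}M(P^*-P)\ge\frac g2\|P-P^*\|_F^2$ (Vu & Lei, 2013).

**(F4)** Let $|p|_1$ be the sum of the absolute coefficients of a polynomial $p$. The three-term recurrence shows that the Chebyshev polynomials $T_j(2x-1)$ and $U_j(2x-1)$ have $|\cdot|_1\le7^j$. A polynomial of degree less than $m$ that is bounded by one on $[0,1]$ has Chebyshev coefficients of size at most $2$. Hence it has $|p|_1\le7^m$.

Call $\varphi:[0,\infty)\to[0,1]$ a *soft step* if $\varphi\ge1-\eta/4$ on $[0,(1-\eta)\lambda_R]$ and $\varphi\le\eta/4$ on $[\lambda_R,\infty)$. A soft step satisfies

$$\rho(R^+)-\eta/4\le\operatorname{tr}B\varphi(\Sigma)\le\rho(R)+\eta/4.$$

It therefore suffices to estimate $\operatorname{tr}B\varphi(\Sigma)$ to within $3\eta/4$.

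**Lemma A.1** *For each $\epsilon\in(0,1]$ there are an integer $m\in[\epsilon^{-1/2},C_\eta\epsilon^{-1/2}]$ and a polynomial $p$ of degree less than $m$ such that $0\le p\le1$ on $[0,1]$ and*

$$p\ge1-\eta/8\ \text{ on }[0,(1-\eta/2)\epsilon],\qquad p\le\eta/8\ \text{ on }[\epsilon,1],\qquad\int_0^1p\le C\epsilon.$$

**Proof.** Write $y=\sin^2(\phi/2)$ with $\phi\in[0,\pi]$, and let $\phi_0<\phi_1$ correspond to $(1-\eta/2)\epsilon$ and $\epsilon$. Then $2\sqrt\epsilon\le\phi_1\le\pi\sqrt\epsilon$ and $\phi_1-\phi_0\ge\eta\sqrt\epsilon/2$.

The Jackson kernel is the probability density on the circle proportional to $(\sin(k\phi/2)/\sin(\phi/2))^4$. It has degree $2k-2$ and mass at most $C(k\theta)^{-3}$ outside $[-\theta,\theta]$. Convolve it with the indicator of $|\phi|\le(\phi_0+\phi_1)/2$. The result is even, so it is a polynomial $p(y)$ with values in $[0,1]$.

Taking $k=\lceil C_\eta\epsilon^{-1/2}\rceil$ and $m=2k$ gives the two pointwise bounds. For $\phi\ge2\phi_1$ we have $p\le C(k\phi)^{-3}$, and $dy\le\frac\phi2\,d\phi$. Therefore $\int_0^1p\le\phi_1^2+C/(k^3\phi_1)\le C\epsilon$. ∎

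**Proof of Theorem 3.3.**

*Step 1: the test function.* Let $\Lambda=\max(\lambda_{r-q+1},\lambda_R)$. For a number $L\ge16/\eta$ chosen in Step 3, put

$$Z=L\Lambda,\qquad\psi(x)=\frac{x}{Z+x},\qquad y(x)=\frac{\psi(x)}{\psi(2\Lambda)},\qquad\epsilon=y(\lambda_R).$$

Then $\lambda_R/(2\Lambda)\le\epsilon\le\lambda_R/\Lambda$ and $y((1-\eta)\lambda_R)\le(1-\eta/2)\epsilon$. Take $p$ and $m$ from Lemma A.1, and define

$$f(x)=p(y(x))\,(1-\psi(x))^2,\qquad F(x)=\int_0^xf=Z\psi(2\Lambda)\int_0^{y(x)}p.$$

On $[0,2\Lambda]$ we have $0\le f\le1$. Since $Z\psi(2\Lambda)\le2\Lambda$, we also have $F(2\Lambda)\le C\lambda_R$.

Let $\chi$ equal zero on $[0,\Lambda]$, equal one on $[2\Lambda,\infty)$, and be linear in between. Since $(1-\psi)^2\ge1-\eta/8$ on $[0,\Lambda]$, the function $f-f\chi$ is a soft step. We estimate $\operatorname{tr}Bf(\Sigma)$ and $\operatorname{tr}B(f\chi)(\Sigma)$ separately.

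Write $F=\sum_{j=1}^mc_j\psi^j$. By (F4) and $1/\psi(2\Lambda)\le L$, we have $\sum_j|c_j|\le2\Lambda(7L)^m$. Set $Q=L^{C_0m}$, with an absolute constant $C_0$ large enough that

$$\sum_jj^23^j|c_j|\le\Lambda Q/10.$$

On $[0,\infty)$ we have $|\psi|\le1$, $|\psi'|\le1/Z$ and $|\psi''|\le2/Z^2$. It follows that $|f|\le Q$ and $\operatorname{Lip}(f\chi)\le Q/\Lambda$ there.

*Step 2: the trace is nearly a polynomial.* Let

$$h(t)=\operatorname{tr}F(\Sigma+tB)-\operatorname{tr}F(\Sigma),\qquad t_0=\frac{qZ}{4\kappa}.$$

By (F2), $h'(0)=\operatorname{tr}Bf(\Sigma)$. For complex $|t|\le2t_0$ we have $\|tB\|\le Z/2$. Hence $\psi(\Sigma+tB)=I-Z(ZI+\Sigma+tB)^{-1}$ is analytic in $t$ and has norm at most $3$. The resolvent identity gives

$$\|\psi(\Sigma+tB)-\psi(\Sigma)\|_1\le2|t|/Z\le q.$$

Telescoping each power of $\psi$ yields $|h(t)|\le q\sum_jj3^{j-1}|c_j|\le q\Lambda Q$.

Let $h_n$ be the Taylor polynomial of $h$ at zero of degree

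$$n=\lceil\log_2(Q\Lambda/\lambda_R)\rceil\le Cm\log L.$$

Cauchy's estimates give $|h-h_n|\le q\Lambda Q\,2^{-n}\le q\lambda_R$ on $[0,t_0]$.

*Step 3: estimating $h'(0)$.* Let $\lambda_i(t)$ be the eigenvalues of $\Sigma+tB$. Query every size $s\le r$ on $(\Sigma+tB)/(1+t)$. The replies give the optimal mixture risks to within $2\delta$, and the risk at size zero is known. Taking differences and clipping at zero gives estimates $\hat\lambda_i(t)$, for $i\le r$, with error at most $4\delta(1+t)$. Put

$$\hat h(t)=\sum_{i\le r}\big[F(\hat\lambda_i(t))-F(\lambda_i)\big].$$

For $i>r$, Weyl's inequalities give $\lambda_i\le\lambda_i(t)\le\lambda_{i-q}\le\Lambda$. Since $F$ is non-decreasing on $[0,\Lambda]$, the omitted terms satisfy

$$0\le\sum_{i>r}\big[F(\lambda_i(t))-F(\lambda_i)\big]\le\sum_{i>r}\big[F(\lambda_{i-q})-F(\lambda_i)\big]\le qF(\Lambda)\le Cq\lambda_R.$$

Assume for now that, for a small absolute constant $c$,

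$$\delta\le\frac{c\,\eta^2\lambda_R}{r^2LQ^2}.\tag{4}$$

The measurement error in $\hat h$ on $[0,t_0]$ is then at most $4rQ\delta(1+t_0)\le\lambda_R$. Thus $|\hat h-h_n|\le Cq\lambda_R$ at every queried point of $[0,t_0]$.

Query the points $t_0\sin^2(j\pi/(8n))$ for $0\le j\le4n$. Let $g$ be a polynomial of degree at most $n$ that minimizes the largest deviation from $\hat h$ on these points. Since $h_n$ is a competitor, $|g-h_n|\le Cq\lambda_R$ on them.

Under the substitution $t=t_0\sin^2(\phi/2)$, every $\phi\in[0,\pi]$ is within $\pi/(8n)$ of a node. Bernstein's inequality therefore extends this bound to $[0,t_0]$ at the cost of a factor two. Markov's inequality now gives

$$|g'(0)-h'(0)|\le\frac{Cn^2q\lambda_R}{t_0}\le C_\eta\frac{\kappa\log^2L}{L}.$$

Choose $L=C'_\eta\kappa^2$ so that this is at most $\eta/4$.

*Step 4: the correction term.* Let $F_2(x)=\int_0^xf\chi$. It vanishes on $[0,\Lambda]$, so

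$$h_2(t)=\operatorname{tr}F_2(\Sigma+tB)-\operatorname{tr}F_2(\Sigma)$$

depends only on the top $r$ eigenvalues. By (F2), $h_2'(0)=\operatorname{tr}B(f\chi)(\Sigma)$, and $h_2'$ is $(Q/\Lambda)$-Lipschitz.

At $t_*=\eta\Lambda/(8Q)$, the quotient $h_2(t_*)/t_*$ is thus within $\eta/8$ of $h_2'(0)$. Using the measured eigenvalues adds an error of at most $8rQ\delta/t_*$, which is at most $\eta/8$ by (4).

The forecaster outputs $g'(0)$ minus the measured quotient. This is within $\eta/2$ of $\operatorname{tr}B(f-f\chi)(\Sigma)$, as required. Finally,

$$\log Q\le C_\eta\big(1+\sqrt{\lambda_{r-q+1}/\lambda_R}\big)\log(2\kappa)$$

and $\kappa\le r$, so (1) implies (4). The number of queries is $r(4n+2)=O(r\log(1/\delta))$. ∎

## B Proof of Statements in Subsection 3.2

We prove Theorem 3.4. Let $k=\min(r,R)$ and $\Lambda=2\lambda_k$. Take $p$ and $m$ from Lemma A.1 with $\epsilon=\lambda_R/\Lambda$. Then $\varphi(x)=p(\min(x/\Lambda,1))$ is a soft step, and $\operatorname{Lip}(\varphi)\le2m^2/\Lambda$ by (F1).

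Call a quantity *negligible* if it is at most $C_\eta\delta^c(2r/\lambda_R)^C$ for absolute constants $c,C>0$. Multiplying by fixed powers of $r$, $m$ or $1/\Lambda$ preserves this property. Only finitely many such bounds occur below. The first condition in (2), with a large enough constant, makes each of them at most $\min(\delta^{c/2},\eta/100)$.

**First generation: the target.** Train a proxy $P_s$ on $B$ alone for each $s\le r$. Let $b_1\ge\dots\ge b_r$ be the leading eigenvalues of $B$, set $b_{r+1}=0$, and put $g_s=b_s-b_{s+1}$. Then $B=\sum_sg_sP_s^*$, where $P_s^*$ are its leading spectral projectors.

The reported risks give estimates $\hat g_s$ with error at most $8\delta$. By (F3), and because $P_s-P_s^*$ has rank at most $2r$,

$$g_s\|P_s-P_s^*\|_1\le2\sqrt{r\delta}.$$

Hence $\hat B=\sum_s\hat g_sP_s$ is negligibly far from $B$ in trace norm. It is a known combination of at most $r^2$ rank-one projectors, with total absolute weight at most $2$.

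**First generation: the dominant features.** Also train a proxy $P$ of size $k-1$ on $\Sigma$, taking $P=0$ if $k=1$. Put

$$A=(I-P)\Sigma(I-P),\qquad\tilde\Sigma=P\Sigma P+A.$$

Near-optimality of $P$ has three consequences.

1. Adding the top direction of $A$ to $P$ captures at most $\sum_{i\le k}\lambda_i$. Hence $\|A\|\le\lambda_k+\delta\le\Lambda$.
2. Removing one direction from $P$ leaves at most $\sum_{i\le k-2}\lambda_i$. Hence $P\Sigma P\succeq(\lambda_R-\delta)P$.
3. We have $\|\Sigma-\tilde\Sigma\|\le\sqrt\delta$. To see this, take unit vectors $x\in\operatorname{range}P$ and $y\in\ker P$, and let $\nu\le1$ be the top eigenvalue of $\Sigma$ compressed to their span. Replacing $x$ by the corresponding eigenvector shows $\nu-x^\top\Sigma x\le\delta$. Thus $(x^\top\Sigma y)^2=(\nu-x^\top\Sigma x)(\nu-y^\top\Sigma y)\le\delta$.

The matrix $\Sigma-\tilde\Sigma$ has rank at most $2r$. By (F2), replacing $\Sigma$ by $\tilde\Sigma$ therefore changes $\operatorname{tr}B\varphi(\Sigma)$ negligibly. The block on $\operatorname{range}P$ contributes between zero and $\eta/8$, up to a negligible term.

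Let $X=A/\Lambda$, acting on $\ker P$. Its spectrum lies in $[0,1]$. In the remaining block we may replace $B$ by $\hat B$. It now suffices to compute $p(X)v$, up to negligible error, for at most $r^2$ known unit vectors $v\in\ker P$. We treat these vectors in parallel.

**Lemma B.1** *Let $\ell=\lfloor\log(1/\delta)/500\rfloor$. Given a unit vector $v\in\ker P$, one generation of $10\ell$ queries determines $U(X)v$ to within $2^{-\ell}$, simultaneously for all polynomials $U$ of degree at most $\ell$ with $|U|_1\le7^\ell$.*

**Proof.** Let $n=10\ell$ and $t_i=(4+i/n)\Lambda$ for $1\le i\le n$. For each $t=t_i$, train a proxy of size $k$ on

$$M=\Sigma+t(P+vv^\top),$$

normalized by the factor $1+kt\le11$.

Consider $\tilde M=\tilde\Sigma+t(P+vv^\top)$. Its eigenvalues on $\operatorname{range}P$ are at least $t$. On $\ker P$ it has one eigenvalue $z\in[t,t+\Lambda]$, with unit eigenvector $w$, and its other eigenvalues are at most $\Lambda$. Its top-$k$ projector is therefore $P^*=P+ww^\top$, with a gap of at least $3\Lambda$.

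Since $t\le z\le\Lambda+t\langle w,v\rangle^2$, we have

$$dz/dt=\langle w,v\rangle^2\ge3/4.$$

The numbers $\tau_i=\Lambda/z(t_i)$ consequently lie in $[1/6,1/4]$ and are at least $1/(48n)$ apart. Put $G(\tau)=(I-\tau X)^{-1}v$. The eigenvector equation $(zI-A)w=t\langle w,v\rangle v$ gives

$$G(\Lambda/z)=\frac zt\,\frac{P^*v}{v^\top P^*v},\qquad\text{where } z=\operatorname{tr}\tilde M(P^*-P).\tag{5}$$

The returned projector $\hat P$ is optimal for $\tilde M$ to within $11\delta+2r\sqrt\delta$. By (F3), $\|\hat P-P^*\|_F\le C\delta^{1/4}\sqrt{r/\Lambda}$. The reported risks give an estimate of $\operatorname{tr}M(\hat P-P)$, and this estimate is within $Cr\sqrt\delta$ of $z$.

Substituting into (5), and clipping the nodes to $[1/6,1/4]$, we obtain $\hat\tau_i$ and $\hat G_i$ with

$$|\hat\tau_i-\tau_i|\le\delta^{1/8},\qquad\|\hat G_i-G(\hat\tau_i)\|\le\delta^{1/8}\le400^{-n}.$$

In particular, the $\hat\tau_i$ are at least $1/(96n)$ apart.

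Let $\hat G$ be the vector polynomial of degree less than $n$ through the points $(\hat\tau_i,\hat G_i)$. For a scalar $x\in[0,1]$, interpolating $1/(1-\tau x)$ at these nodes leaves the error

$$\frac1{1-\tau x}\prod_{i=1}^n\frac{x(\tau-\hat\tau_i)}{1-\hat\tau_ix}.$$

On the complex circle $|\tau|=1/8$, this has modulus at most $2\cdot2^{-n}$. On the same circle, the moduli of the Lagrange basis polynomials sum to at most

$$\sum_{i=1}^n\frac{(36n)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(72n)^{n-1}}{(n-1)!}\le200^n.$$

Hence $\|\hat G-G\|\le3\cdot2^{-n}$ on the circle. By Cauchy's estimates, the coefficient of $\tau^j$ in $\hat G$ is within $3\cdot8^j2^{-n}$ of $X^jv$. The resulting error in $U(X)v$ is at most $3\cdot56^\ell2^{-10\ell}\le2^{-\ell}$. ∎

**Later generations.** Let $Y=2X-I$ and $y_j=T_j(Y)v$, so that $\|y_j\|\le1$. Set $\hat y_0=v$. By (F4) and Lemma B.1, the second generation gives $\hat y_1,\dots,\hat y_\ell$ with errors at most $2^{-\ell}$. We project all estimates onto $\ker P$.

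Each further generation applies the lemma, after normalization, to the last two vectors $\hat y_{j-1}$ and $\hat y_j$. For $1\le i\le\ell$, it takes $\hat y_{j+i}$ to be the resulting estimate of

$$U_i(Y)\hat y_j-U_{i-1}(Y)\hat y_{j-1}.$$

This expression continues the Chebyshev recurrence exactly from $\hat y_{j-1},\hat y_j$. As long as those two vectors have norm at most $2$, each estimate has error at most $4\cdot2^{-\ell}$. Consequently, at every index,

$$\|\hat y_{j+1}-2Y\hat y_j+\hat y_{j-1}\|\le16\cdot2^{-\ell}.$$

A residual propagates through $i$ further steps by the matrix $U_i(Y)$, whose norm is at most $i+1$. Therefore $\|\hat y_j-y_j\|\le16j^22^{-\ell}$. This is negligible for $j\le m$, which also justifies the norm bound by induction.

The Chebyshev coefficients of $p$ have size at most $2$, so we obtain $p(X)v$ up to negligible error. We have used $1+\lceil m/\ell\rceil$ generations. Since $m\le C_\eta(1+\sqrt{\lambda_r/\lambda_R})$, this is at most $D$ by (2). Each generation makes $O(r^2\ell)$ queries. This proves Theorem 3.4. ∎

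## C Proof of Statements in Subsection 3.3 and of Theorem 3.2

**Proof of Theorem 3.5.** Let $\ell=\lceil\log_4(1/\delta)\rceil$ and $J=2D\ell+1$. Then $J\le CD\log(1/\delta)\le Cr$.

*Step 1: two tasks with the same moments.* For $i\ge r$ we have $\lambda_{i+1}\ge(1-a/r)\lambda_i$. In the infinite power-law sequence, let $x_J$ be the largest term not exceeding $\lambda_r/4$. For $j=J-1,\dots,1$, let $x_j$ be the largest term not exceeding $x_{j+1}j^2/(j+1)^2$. Then

$$\frac{x_j}{x_i}\ge\frac{j^2}{i^2}\quad(j>i\ge1),\qquad x_1\ge\Big(1-\frac ar\Big)^J\frac{\lambda_r}{4J^2}\ge c_a\frac{\lambda_r}{J^2}.$$

The assumption on $R$ gives $\lambda_R\le\eta x_1/4$. In particular, $x_1,\dots,x_J$ are eigenvalues with indices below $R$. Put $x_0=\lambda_{R'}$.

Let $c_0,\dots,c_J$ be the Lagrange weights for which $p(\lambda_R)=\sum_jc_jp(x_j)$ for all polynomials of degree at most $J$. For $j\ge1$, with products over $1\le i\le J$, $i\ne j$,

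$$|c_j|\le\frac{\lambda_R}{x_j}\prod_i\frac1{|1-x_j/x_i|}\le\frac{\lambda_R}{j^2x_1}\prod_i\frac{i^2}{|i^2-j^2|}=\frac{\lambda_R}{j^2x_1}\cdot\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le\frac{\eta}{2j^2}.$$

Thus $\sum_{j\ge1}|c_j|\le\eta$ and $c_0=1-\sum_{j\ge1}c_j>0$.

Write $c_j^\pm$ for the positive and negative parts, and let $Z=1+\sum_jc_j^-=\sum_jc_j^+$. We specify each task by its squared coordinates in the eigenbasis:

- The early task has weight $1/Z$ at $\lambda_R$ and weight $c_j^-/Z$ at each $x_j$.
- The late task has weight $c_j^+/Z$ at each $x_j$, including $x_0$.

Both are unit vectors, and each has total weight at most $\eta$ on $x_1,\dots,x_J$. This proves (a). By the interpolation identity, the moments $\beta^\top\Sigma^i\beta$ of the two tasks agree for $0\le i\le J$.

*Step 2: replies that do not depend on the problem.* Apply the random rotation. Let $\mathcal E$ be the span of the eigenvectors with eigenvalue above $\lambda_r/4$, so that $\beta\perp\mathcal E$. For $0\le j\le D$, let $\mathcal F_j$ be the list of these eigenvectors together with $\beta,\Sigma\beta,\dots,\Sigma^{j\ell}\beta$. Let $V_j$ be its span, $\Pi_j$ the projector onto $V_j$, and $\Sigma_j=\Pi_j\Sigma\Pi_j$. In both problems, $\dim V_j\le R$.

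By Step 1, the list $\mathcal F_D$ has the same Gram matrix in both problems. Since the rotation is uniform, it has the same distribution. The matrix $\Sigma_j$ is determined by $\mathcal F_j$, the eigenvalues and the moments up to order $2j\ell+1$. It is therefore the same function of $\mathcal F_j$ in both problems.

The *ideal reply* to a query in generation $j$ is a top-$s$ projector $P$ of

$$M_j=u\Sigma_j+t\beta\beta^\top+S,$$

chosen by a fixed measurable rule, together with the numbers $\operatorname{tr}\Sigma-\operatorname{tr}P\Sigma_j$ and $1-\beta^\top P\beta$.

Under ideal replies, the transcript through generation $j$ is a function of $\mathcal F_j$ and the forecaster's coins. The same holds if we reveal $\mathcal F_0$, which contains $\beta$ and $e_1,\dots,e_r$. The full ideal transcript thus has the same law in both problems.

*Step 3: a deterministic error bound.* Fix a query in generation $j$, and put $\Delta=\Sigma-\Sigma_j$. This matrix vanishes on $\mathcal E$ and on $\beta,\dots,\Sigma^{j\ell-1}\beta$. On $\mathcal E^\perp$ it is a difference of positive semidefinite matrices of norm at most $\lambda_r/4$, so $\|\Delta\|\le\lambda_r/4$. Define

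$$\xi_1=\|\Sigma(I-\Pi_{j-1})S\|_F,\qquad\xi_2=\|\Sigma_j(I-\Pi_{j-1})S\|_F,\qquad\xi_3=\|\Sigma(I-\Pi_j)P\|_F.$$

The reported target risk is exact. Since $\Delta=(I-\Pi_j)\Sigma+\Pi_j\Sigma(I-\Pi_j)$, the error in the reported pretraining risk is

$$|\operatorname{tr}P\Delta|\le2\sqrt r\,\xi_3.\tag{6}$$

Let $P^*$ be a top-$s$ spectral projector of the true covariance $M=M_j+u\Delta$. As $P$ is optimal for $M_j$,

$$\operatorname{tr}M(P^*-P)\le u|\operatorname{tr}P^*\Delta|+|\operatorname{tr}P\Delta|.\tag{7}$$

To bound the first term we may assume $u>0$. Let $v$ be one of the top $s$ unit eigenvectors of $M$. Its eigenvalue satisfies $z\ge u\lambda_r$, because $M\succeq u\Sigma$ and $s\le r$. Hence $A=(u/z)\Sigma|_{\mathcal E^\perp}$ has norm at most $1/4$.

Let $v'$ be the component of $v$ in $\mathcal E^\perp$, and let $g=(I-A)v'$, so that $\|g\|\le1$. Split $g=g_1+g_2$ with $g_1=\Pi_{j-1}g$. The eigenvector equation $(zI-u\Sigma)v=t\beta\beta^\top v+Sv$ gives

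$$g_1\in\operatorname{span}\{\beta,\dots,\Sigma^{(j-1)\ell}\beta\},\qquad g_2=z^{-1}(I-\Pi_{j-1})Sv.$$

Now expand

$$v'=\sum_{i\ge0}A^ig_1+g_2+(I-A)^{-1}Ag_2.$$

The matrix $\Delta$ annihilates $v-v'$ and the terms $A^ig_1$ with $i<\ell$. The remaining pieces satisfy

$$\Big\|\Delta\sum_{i\ge\ell}A^ig_1\Big\|\le\frac{\lambda_r4^{-\ell}}3,\qquad\|\Delta g_2\|\le\frac{\xi_1+\xi_2}z,\qquad\|\Delta(I-A)^{-1}Ag_2\|\le\frac{\xi_1}{3z}.$$

Sum over the $s$ eigenvectors, and use $r\lambda_r\le1$ and $u/z\le1/\lambda_r$. This gives

$$u|\operatorname{tr}P^*\Delta|\le\frac\delta3+\frac{r(2\xi_1+\xi_2)}{\lambda_r}.\tag{8}$$

By (6)–(8), the ideal reply is admissible whenever

$$\Xi:=\frac{r(2\xi_1+\xi_2)}{\lambda_r}+2\sqrt r\,\xi_3\le\frac\delta2.$$

*Step 4: the ideal replies are usually admissible.* Run the forecaster with ideal replies and fix its coins. Given $\mathcal F_i$, the problem is invariant in law under rotations that fix $V_i$ pointwise. For $G=\Sigma$ or $G=\Sigma_j$, the conditional expectation of $(I-\Pi_i)G^2(I-\Pi_i)$ is therefore a multiple of $I-\Pi_i$. Its trace is at most one, so the multiple is at most $1/(d-R)\le2/d$.

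The matrix $S$ is a function of $\mathcal F_{j-1}$ with $\|S\|_F\le1$. The projector $P$ is a function of $\mathcal F_j$ with $\|P\|_F^2\le r$. Conditionally on $\mathcal F_{j-1}$, we obtain

$$\mathbb E\,\xi_1^2\le\frac2d,\qquad\mathbb E\,\xi_2^2\le\frac2d,\qquad\mathbb E\,\xi_3^2\le\frac{2r}d,\qquad\text{and hence}\qquad\mathbb E\,\Xi^2\le\frac{50r^2}{\lambda_r^2d}.$$

Markov's inequality for probabilities and a union bound show that some ideal reply is inadmissible with probability at most $200nr^2/(\lambda_r^2\delta^2d)$.

Let the actual oracle give the ideal reply when it is admissible, and an exact reply otherwise. In each problem, its transcript differs from the ideal one with at most this probability. The triangle inequality proves (b).

*Step 5: queries without synthetic tasks.* If $S=0$, answer every query using $M_1=\Pi_1M\Pi_1$. Choose $P$ with range in $V_1$, which is possible because $\dim V_1\ge r$. Then $\Xi=0$, so all replies are admissible, and the transcript depends only on $\mathcal F_1$ and the coins.

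The number $\operatorname{tr}PM=\operatorname{tr}PM_1$ is the same in both problems, as is $\operatorname{tr}M$. By (7) and (8), $\operatorname{tr}P^*M$ exceeds $\operatorname{tr}PM$ by an amount between zero and $\delta/3$. This proves (c). ∎

**Proof of Theorem 3.2.** Suppose $R\le c\,r(D\log(1/\delta))^{2/a}$ with $c\le1$. Then $R\le r^3$, and

$$\log(2r/\lambda_R)\le C_a\log r,\qquad\sqrt{\lambda_r/\lambda_R}\le c^{a/2}D\log(1/\delta).$$

For small $c$ and large $C$, Theorem 3.3 applies when $D=1$, with $q=\kappa=1$, and Theorem 3.4 applies when $D\ge2$. Running these forecasters in parallel for all sizes up to $R$ gives the lower bound on $H$. Their query counts do not depend on $d$.

For the upper bound, a large $C$ in the hypothesis forces $r\ge2a$ and $\delta\le1/4$. Apply Theorem 3.5 with the smallest permitted $R$ and with $R'=2R>R^+$. A forecast at size $R$ must be at most $\eta\le1/4$ for the early task and at least $1-2\eta\ge1/2$ for the late task. Success with probability $2/3$ in both problems requires total variation distance at least $1/3$. For any fixed $n$, part (b) rules this out once $d$ is large. ∎

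**Proof of Corollary 3.6.** Put $\Phi=(R/r)^{a/2}$. Since $R\le r^3$, condition (1) holds with $\log(1/\delta)=C\Phi$. Repeat each of the $O(r\Phi)$ queries of Theorem 3.3 a total of $O(\delta^{-2}\log(r\Phi))$ times and average. With probability at least $2/3$, all averages are accurate to within $2\delta$. This uses $e^{O(\Phi)}$ runs.

Conversely, Theorem 3.5 applies with $D=1$, $R'=2R$ and $\log(1/\delta)=c\Phi$ for a small $c$. By part (c) and the chain rule, the transcripts of $n$ adaptive runs have Kullback–Leibler divergence at most $n\delta^2/18$. A successful forecaster needs total variation distance at least $1/3$. Pinsker's inequality then gives $n\ge4/\delta^2=4e^{2c\Phi}$. ∎

## D Proof of Statements in Section 4

**Proof of Corollary 4.1.** In the minimum-norm regime, sorting $\zeta$ increasingly preserves the constraint and $\Gamma_R$, and does not increase $\sum_i\lambda_i\zeta_i^2$. So $\zeta$ can be taken non-decreasing, as claimed in Section 4. Summation by parts gives

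$$\sum_i\zeta_i^2\,e_i^\top Be_i=\sum_{s=0}^R\omega_s\rho(s).$$

By Definition 2.2, $|\hat\rho(s)-\rho(s)|\le\eta+\rho(s)-\rho(s^+)$ for $s\ge1$. Averaging with the weights $\omega_s$ and using (3) proves the claim. ∎

**Proof of Corollary 4.2.** We have $2R\le N-2$. At every size $s\le2R$, the noiseless few-shot risk of any representation on any family is therefore exactly $\Gamma_s$ times its population risk, and $\Gamma_s\le a$.

The claims about the two tasks now follow from Theorem 3.5(a). A reply with population accuracy $\delta/a$ becomes a reply with few-shot accuracy $\delta$ after its risks are multiplied by $\Gamma_s$. Theorem 3.5(b) therefore carries over.

Finally, let $\bar\rho(s)=\sum_{i>s}\lambda_i$. The inequality $\Gamma_s\bar\rho(s)\le\Gamma_{s-1}\bar\rho(s-1)$ is equivalent to $\bar\rho(s)\le(N-1-s)\lambda_s$. For $1\le s\le2R$, this holds because $\bar\rho(s)\le s\lambda_s/(a-1)$ and $N-1\ge as/(a-1)$. ∎
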